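# Accelerated Doubly Stochastic Mean-Field Variational Inference with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is used because it is cheap, yet its complexity has remained unknown even for strongly log-concave posteriors. We determine it up to logarithmic factors. With $n$ data terms, dimension $d$ and condition number $\kappa$, finding a product measure whose KL divergence is within $\epsilon$ of the best possible takes $\tilde\Theta(n+\kappa d/\epsilon)$ gradients of individual terms. No parametric form is imposed on the optimal factors, and the lower bound applies to every randomized algorithm. Our algorithm runs a three-momentum doubly stochastic scheme on transport maps, in a geometry where the entropy has a closed-form proximal step. Given the exact expectations that coordinate ascent requires, the same algorithm converges linearly with $\tilde O(d(n+\sqrt{n\kappa}))$ queries, each involving one datum and one factor. Its number of factor updates scales with the square root of the condition number that governs coordinate ascent.

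## 1 Introduction

We study the mean-field variational inference problem

$$
\min_{q=q_1\otimes\cdots\otimes q_d}\mathrm{KL}(q\,\|\,\pi),\qquad \pi\propto e^{-V},\qquad V(x)=\frac1n\sum_{i=1}^nV_i(x)+\frac\mu2|x|^2, \tag{1}
$$

where each $V_i:\mathbb R^d\to\mathbb R$ is convex and smooth, and each $q_j$ is an arbitrary distribution on $\mathbb R$. Bayesian linear and logistic regression have this form, and the case $n=1$ covers every smooth strongly log-concave target. Let $q^*$ be the minimizer. The goal is to find $q$ with $\mathrm{gap}(q)=\mathrm{KL}(q\|\pi)-\mathrm{KL}(q^*\|\pi)\le\epsilon$. We write $\kappa$ for the condition number and $\kappa_b\le\kappa$ for its coordinate-wise or block-wise version. Existing algorithms fall into two groups, according to how they access $V$.

The first group computes *exact expectations* under product measures. Its main member is *Coordinate Ascent Variational Inference* (CAVI), whose convergence rate under log-concavity was established by Arnese and Lacker [3]. Lavenant and Zanella [17] proved that random-scan CAVI needs $O(d\kappa_b\log\frac1\epsilon)$ factor updates, and that this is tight for CAVI. Recent work treats non-uniform scans [21] and Wasserstein contraction [6]. Jiang, Chewi and Pooladian [13] obtained an accelerated method, but it updates every factor in each iteration and depends on the global condition number. All of these methods read the whole dataset for each update.

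The second group uses only *pointwise gradients*, which is necessary when the expectations are intractable. Subsampling the data is standard practice here [12, 24]. Sharp analyses exist for location-scale and Gaussian families [14, 20], but the optimum over such a family is in general not $q^*$. For Problem (1), the stochastic gradient method of [13] and the particle method of [9] have polynomial guarantees, with no matching lower bound.

**Table 1.** Cost of solving (1) when a query involves one datum and one coordinate. Logarithms are suppressed, as are factors that depend on the dictionary in [13].

| Method | Oracle | Factor updates | Queries |
|---|---|---|---|
| Cyclic CAVI [3] | expectation | $d^2\kappa^2$ | $nd^2\kappa^2$ |
| Random-scan CAVI [17] | expectation | $d\kappa_b$ | $nd\kappa_b$ |
| Accelerated polyhedral method [13] | expectation | $d\sqrt\kappa$ | $nd\sqrt\kappa$ |
| **Theorem 1** | expectation | $d\sqrt{\kappa_b}$ | $d\min\{n\sqrt{\kappa_b},\,n+\sqrt{n\kappa}\}$ |
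| **Theorem 2** | pointwise | $d\sqrt{\kappa_b}$ | $d(n+\kappa d/\epsilon)$ |
| **Theorem 3 (lower bound)** | pointwise | | $d(n+\kappa d/\epsilon)$ |

Two questions are therefore open. How many gradients does mean-field inference need? And can coordinate ascent be accelerated and subsampled while keeping its linear rate? We answer both, starting from the three-momentum technique that Shen, Qian, Mu and Zhang [22] designed for empirical risk minimization. We call the resulting method the *Accelerated Doubly stochastic Mean-Field algorithm* (ADMF). Our contributions are the following.

1. With exact expectations, ADMF reduces the number of factor updates from $d\kappa_b$ to $d\sqrt{\kappa_b}$ while subsampling the data.
2. With pointwise access, ADMF needs $\tilde O(n+\kappa d/\epsilon)$ gradients of individual terms, and its arithmetic cost is $O(d)$ times this bound.
3. No algorithm improves this number by more than logarithmic factors. In the worst case, computing the mean-field approximation is thus polynomially more expensive than drawing one high-accuracy sample from $\pi$, which takes $\tilde O(\kappa\sqrt d)$ queries when $n=1$ [2].

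## 2 Preliminary

### 2.1 Notation & Assumptions

We rescale $x$ so that $\mu=1$, and put $W=\frac1n\sum_iV_i$. The coordinates are split into $B$ blocks of size $d/B$, and $[\cdot]_l$ denotes block $l$. Blocks only describe what is queried and updated together; the factors $q_j$ are always one-dimensional.

The Bregman divergence of $g$ is $D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. We assume that each $V_i$ is convex and $L$-smooth with $L\ge1$. We let $L_b\le L$ be such that $D_W(x+h,x)\le\frac{L_b}2|h|^2$ whenever $h$ is supported on one block. We set
$$\kappa=1+L,\qquad\kappa_b=1+L_b,\qquad\Lambda=\log(4\kappa d/\epsilon),$$
and assume $0<\epsilon\le d$, so that $\Lambda\ge2$. Every convex $L$-smooth function $g$ satisfies
$$|\nabla g(x')-\nabla g(x)|^2\le2LD_g(x',x). \tag{2}$$
The standard normal density and distribution function are $\gamma$ and $\Phi$, and $U$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants.

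**Definition 1.** A query to the *expectation oracle* specifies a datum $i$, a block $l$ and a product measure $q$. It returns the function $t\mapsto\mathbb E_q[\partial_jV_i(t,X_{-j})]$ for each $j$ in block $l$.

**Definition 2.** A query to the *pointwise oracle* specifies $i$, $l$ and a point $x$. It returns $[\nabla V_i(x)]_l$.

When $B=d$, one CAVI update makes $n$ expectation queries. As in the analysis of CAVI, one-dimensional integrals of the returned functions are not charged. When $B=1$, a pointwise query is an ordinary gradient of $V_i$.

### 2.2 The Mean-Field Optimum

We use three standard facts; see [3, 13, 16].

**(F1)** A minimizer $q^*$ exists, and by the Gibbs variational principle $q_j^*\propto e^{-v_j}$ with $v_j(t)=\mathbb E_{q^*}V(t,X_{-j})$. Each $v_j$ is $1$-strongly convex and $\kappa$-smooth. Integration by parts in each coordinate gives $\mathbb E_{q^*}\langle\nabla V(X),X-x\rangle=d$ for every $x$.

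**(F2)** Every product measure satisfies $\mathrm{gap}(q)\ge\frac12\mathcal W_2^2(q,q^*)$, where $\mathcal W_2$ is the Wasserstein distance. This holds because $\mathrm{KL}(\cdot\|\pi)$ is $1$-strongly convex along Wasserstein geodesics [18], and geodesics between product measures consist of product measures. In particular $q^*$ is unique.

**(F3)** Caffarelli's contraction theorem [5, 15] states that the increasing map from $e^{-g}$ to $e^{-h}$ is $\sqrt{A/A'}$-Lipschitz if $g$ is $A$-smooth and $h$ is $A'$-strongly convex. Applied in both directions, it shows that the increasing map $T_j^*$ from $\gamma$ to $q_j^*$ has derivative in $[\kappa^{-1/2},1]$.

Call $T(u)=(T_1(u_1),\dots,T_d(u_d))$ *admissible* if every $T_j$ is Lipschitz with derivative in $[\kappa^{-1/2},1]$. By a change of variables, the law $q_T$ of $T(U)$ satisfies
$$\mathrm{KL}(q_T\|\pi)=\mathbb EV(T(U))-\sum_j\mathbb E\log T_j'(U_j)+\text{const}. \tag{3}$$

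### 2.3 Doubly Stochastic Acceleration

The method of Shen et al. [22] samples a datum and a block in each step. It combines the snapshot momentum of Katyusha [1] with the block extrapolation of APPROX [10]. Its analysis, like that of [10], writes each extrapolated iterate as a convex combination of earlier feasible points, and tracks the same combination of their regularizer values. This suits Problem (1), where the regularizer is an entropy and is infinite on maps that fail to be increasing. Lemmas 1 and 2 below are versions of their two lemmas, with different weights. Estimating the snapshot gradient from a sample follows [11], and anchoring a control variate at a single point follows [4].

### 2.4 Transport Maps in Variational Inference

Optimizing (3) over piecewise linear maps is due to [13], who work in the $L^2(\gamma)$ geometry. Proximal steps on the entropy were used for location-scale families in [8], and Gaussian Sobolev spaces of maps appear in the stability analysis of [23]. We run the algorithm in the Sobolev geometry. There the entropy is strongly convex in the slopes, and the Monte Carlo noise does not grow with the number of linear pieces.

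## 3 Methodology

**Parametrization.** Let
$$R=\sqrt{2\log(2d\Lambda/\epsilon)},\qquad J=\lceil24R^2d/\epsilon\rceil,$$
so that $1\le R\le2\sqrt\Lambda$. Split $[-R,R]$ into $J$ equal cells $I_r$, with Gaussian masses $p_r$. Define
$$\psi_r(u)=\int_{I_r}\big(\mathbf 1\{t\le u\}-1+\Phi(t)\big)\,dt,\qquad\psi_0(u)=\mathrm{sign}(u)(|u|-R)_+ .$$
These functions have mean zero under $\gamma$. A parameter $\theta=(m,w)$ defines the map
$$T_{\theta,j}(u)=m_j+\sum_{r=1}^Jw_{jr}\psi_r(u)+\kappa^{-1/2}\psi_0(u),$$
which has mean $m_j$, slope $w_{jr}$ on $I_r$, and slope $\kappa^{-1/2}$ outside $[-R,R]$. We call $\theta$ *feasible* if all $w_{jr}\in[\kappa^{-1/2},1]$, and write $\mathrm{gap}(\theta)$ for $\mathrm{gap}(q_{T_\theta})$.

All gradients and proximal operators in $\theta$ refer to the norm
$$\|\theta\|^2=\sum_j\Big(m_j^2+\sum_rp_rw_{jr}^2\Big).$$
In this norm, the gradient of $T_{\theta,j}(u)$ with respect to $\theta_j$ is $\mathsf k(u)=(1,\psi_1(u)/p_1,\dots,\psi_J(u)/p_J)$. The Gaussian Poincaré inequality gives
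$$\mathbb E|T_\theta(U)-T_{\theta'}(U)|^2\le\|\theta-\theta'\|^2. \tag{4}$$

**Objective.** Put $f_i(\theta)=\mathbb EV_i(T_\theta(U))$ and $f_0(\theta)=\frac12\mathbb E|T_\theta(U)-m|^2$. By (3), on feasible parameters the KL divergence equals $F=f+P$ up to a constant, where
$$f=f_0+\frac1n\sum_{i=1}^nf_i,\qquad P(\theta)=\sum_j\Big(\frac{m_j^2}2-\sum_rp_r\log w_{jr}\Big).$$
We set $P=+\infty$ on infeasible parameters. The function $P=\sum_lP_l$ is separable over blocks, and it is $1$-strongly convex because $w_{jr}\le1$. The functions $f_0,\dots,f_n$ are convex on the whole parameter space. By (4), $f_1,\dots,f_n$ are $L$-smooth and $f$ is $\kappa_b$-smooth along each block.

**Estimators.** We use an unbiased estimator $G(\theta;\xi)$ of $\nabla f(\theta)$. The index $i$ is always uniform and independent of $U$.

- With the expectation oracle, $\xi=i$ and $G=\nabla f_0+\nabla f_i$. The component $\nabla_jf_i(\theta)=\mathbb E[\partial_jV_i(T_\theta(U))\,\mathsf k(U_j)]$ is a one-dimensional integral of the oracle's answer. The snapshot gradient is exact: $\tilde g=\nabla f(\tilde\theta)$.
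- With the pointwise oracle, $\xi=(i,U)$ and $G_j=\nabla_jf_0(\theta)+\partial_jV_i(T_\theta(U))\,\mathsf k(U_j)$. The snapshot gradient at $\tilde\theta=(\tilde m,\tilde w)$ uses one pass over the data at the point $\tilde m$, and $M$ fresh samples:
$$\tilde g_j=\nabla_jf_0(\tilde\theta)+\partial_jW(\tilde m)\,\mathbb E\mathsf k(U_j)+\frac1M\sum_{(i,U)}\big(\partial_jV_i(T_{\tilde\theta}(U))-\partial_jV_i(\tilde m)\big)\mathsf k(U_j). \tag{5}$$

In both cases one block of $G$ costs one query.

> **Algorithm 1: one stage of ADMF, started from a feasible $\theta$**
>
> 1. Set $\theta_0=z_0=\tilde\theta=\theta$.
> 2. For $s=0,\dots,S-1$:
>    1. Compute the snapshot gradient $\tilde g$ at $\tilde\theta$.
>    2. For $k=sN+1,\dots,(s+1)N$:
>       - $y_k=\alpha_1\theta_{k-1}+\alpha_2z_{k-1}+\alpha_3\tilde\theta$.
>       - Draw a uniform block $l$ and independent samples $\xi_1,\dots,\xi_b$.
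>       - Compute block $l$ of $g_k=\tilde g+\frac1b\sum_{t=1}^b\big(G(y_k;\xi_t)-G(\tilde\theta;\xi_t)\big)$.
>       - $[z_k]_l=\mathrm{prox}_{\eta P_l}([z_{k-1}-\eta g_k]_l)$; the other blocks are copied from $z_{k-1}$.
>       - $\theta_k=y_k+\beta(z_k-z_{k-1})$.
>    3. Replace $\tilde\theta$ by a uniformly random $\theta_k$ of this epoch.
> 3. Return a uniformly random one of $\theta_1,\dots,\theta_{SN}$.

**Input.** A stage is specified by a number of epochs $S\le2\sqrt{\kappa_b}$ and a constant $\mathcal L$ such that, for all $\theta,\theta'$,
$$\mathbb E\big\|G(\theta;\xi)-G(\theta';\xi)-\nabla f(\theta)+\nabla f(\theta')\big\|^2\le2\mathcal LD_f(\theta',\theta). \tag{6}$$
The remaining parameters are
$$\tau=\Big\lceil\frac{80\sqrt{\kappa_b}}S\Big\rceil,\quad N=B\tau,\quad b=\max\Big\{1,\Big\lceil\frac{\mathcal L\tau}{\kappa_b}\Big\rceil\Big\},\quad\eta=\frac1{\sqrt{\kappa_b}},\quad\beta=\frac1{2\sqrt{\kappa_b}},$$
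$$\alpha_2=\beta/B,\qquad\alpha_3=1/N,\qquad\alpha_1=1-\alpha_2-\alpha_3 .$$

**Main Body.** ADMF starts from $m=x_0$ with all slopes equal to $\kappa^{-1/2}$. By (3), the initial gap is at most $V(x_0)-\min V+\frac d2(1+\log\kappa)$. Given any $\epsilon_0\ge V(x_0)-\min V+d\Lambda$, the method runs $t_0=\lceil\log_2(4\epsilon_0/\epsilon)\rceil$ stages, each from the output of the previous one.

**Momenta.** The three momenta have the roles they have in [22]. The sequence $z_k$ accumulates past gradients. The pull toward $\tilde\theta$ cancels the sampling noise, which here comes from both the datum and the Gaussian draw. The extrapolation by $\beta=B\alpha_2$ compensates for moving only one block.

## 4 Convergence Analysis

### 4.1 Main Results

**Theorem 1.** *With the expectation oracle, ADMF returns $q$ with $\mathbb E\,\mathrm{gap}(q)\le\epsilon$ after $O(B\sqrt{\kappa_b}\,t_0)$ block updates and*
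$$O\big(B\min\{n\sqrt{\kappa_b},\;n+\sqrt{n\kappa}\}\,t_0\big)$$
*queries.*

Problem (1) is invariant under rescaling individual coordinates. For $n=1$ and $B=d$ we may therefore equalize the coordinate-wise smoothness constants, and $\kappa_b$ then becomes the condition number used in [17].

**Theorem 2.** *With the pointwise oracle, ADMF returns $q$ with $\mathbb E\,\mathrm{gap}(q)\le\epsilon$ after $O(B\sqrt{\kappa_b}\,t_0)$ block updates and*
$$O\Big(B\Big(n+\frac{\kappa d}\epsilon\Lambda^{3/2}\Big)t_0\Big)$$
*queries.*

By (F2), both outputs also satisfy $\mathbb E\,\mathcal W_2^2(q,q^*)\le2\epsilon$. The choices of $S$, $\mathcal L$ and $M$ are given in the proofs.

### 4.2 Proof for One Stage

The first lemma shows that the extrapolated maps remain admissible. Define $\hat P_0=P(\theta_0)$ and
$$\hat P_k=\alpha_1\hat P_{k-1}+\alpha_2P(z_{k-1})+\alpha_3P(\tilde\theta)+\beta\big(P(z_k)-P(z_{k-1})\big).$$

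**Lemma 1.** *Every $\theta_k$ is feasible, and $P(\theta_k)\le\hat P_k$.*

*Proof.* For feasible $z$, write $z^\uparrow=(z,P(z))$. We show by induction that
$$(\theta_k,\hat P_k)=\beta z_k^\uparrow+(1-\beta)r_k$$
for some $r_k$ in the epigraph of $P$, which is convex. For $k=0$, take $r_0=z_0^\uparrow$. The recursions for $\theta_k$ and $\hat P_k$ give
$$(1-\beta)r_k=\alpha_1(1-\beta)r_{k-1}+\alpha_2(1-\beta-1/\tau)z_{k-1}^\uparrow+\alpha_3\tilde\theta^\uparrow .$$
The coefficients on the right are nonnegative, since $\beta\le1/2$ and $\tau\ge2$, and they sum to $1-\beta$. The snapshot is an earlier iterate, so it is feasible. Hence $r_k$ lies in the epigraph. ∎

Let $\theta_\star$ minimize $F$. Put $\Delta(\theta)=F(\theta)-F(\theta_\star)$ and $\hat\Delta_k=f(\theta_k)+\hat P_k-F(\theta_\star)$. By Lemma 1, $\hat\Delta_k\ge\Delta(\theta_k)\ge0$. The second lemma treats a single step.

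**Lemma 2.** *If $\tilde g=\nabla f(\tilde\theta)$, then, conditionally on the past,*
$$\mathbb E\Big[\hat\Delta_k+\tfrac14\|z_k-\theta_\star\|^2\Big]\le\alpha_1\hat\Delta_{k-1}+\alpha_3\Delta(\tilde\theta)+\tfrac14\|z_{k-1}-\theta_\star\|^2 .$$

*Proof.* Write $y=y_k$, $z=z_{k-1}$, $\delta=g_k-\nabla f(y)$ and $\bar z=\mathrm{prox}_{\eta P}(z-\eta g_k)$. The block $l$ is independent of $\bar z$. Block smoothness of $f$ and separability of $P$ give
$$\mathbb E_l[f(\theta_k)+\hat P_k]\le f(y)+\alpha_1\hat P_{k-1}+\alpha_3P(\tilde\theta)+\alpha_2\Big(\langle\nabla f(y),\bar z-z\rangle+\frac{\kappa_b\beta}2\|\bar z-z\|^2+P(\bar z)\Big). \tag{7}$$
Since $1/(2\eta)=\kappa_b\beta$, the optimality of $\bar z$ gives
$$\langle g_k,\bar z-\theta_\star\rangle+P(\bar z)\le P(\theta_\star)+\kappa_b\beta\big(\|z-\theta_\star\|^2-\|\bar z-\theta_\star\|^2-\|\bar z-z\|^2\big).$$
Decompose
$$\langle\nabla f(y),\bar z-z\rangle=\langle\nabla f(y),\theta_\star-z\rangle+\langle g_k,\bar z-\theta_\star\rangle-\langle\delta,z-\theta_\star\rangle-\langle\delta,\bar z-z\rangle,$$
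and apply Young's inequality to the last term. The bracket in (7) is then at most
$$\langle\nabla f(y),\theta_\star-z\rangle+P(\theta_\star)-\langle\delta,z-\theta_\star\rangle+\frac{\|\delta\|^2}{2\kappa_b\beta}+\kappa_b\beta\big(\|z-\theta_\star\|^2-\|\bar z-\theta_\star\|^2\big).$$
We have $\mathbb E\delta=0$. By (6) and the choice of $b$,
$$\frac{\alpha_2\,\mathbb E\|\delta\|^2}{2\kappa_b\beta}\le\frac{\mathcal L}{bB\kappa_b}D_f(\tilde\theta,y)\le\alpha_3D_f(\tilde\theta,y).$$
The definition of $y$ gives $\alpha_2(\theta_\star-z)=\alpha_1(\theta_{k-1}-y)+\alpha_2(\theta_\star-y)+\alpha_3(\tilde\theta-y)$. By convexity,
$$f(y)+\alpha_2\langle\nabla f(y),\theta_\star-z\rangle+\alpha_3D_f(\tilde\theta,y)\le\alpha_1f(\theta_{k-1})+\alpha_2f(\theta_\star)+\alpha_3f(\tilde\theta).$$
Finally,
$$\|z-\theta_\star\|^2-\|\bar z-\theta_\star\|^2=B\big(\|z-\theta_\star\|^2-\mathbb E_l\|z_k-\theta_\star\|^2\big),$$
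and $\alpha_2B\kappa_b\beta=1/4$. Substitute these relations into (7) and subtract $F(\theta_\star)$. ∎

**Lemma 3.** *Let $\theta^+$ be the output of a stage started at $\theta$.*

*(a) With exact snapshot gradients, $\mathbb E\Delta(\theta^+)\le\Delta(\theta)/16$.*

*(b) If $S=1$ and $e=\tilde g-\nabla f(\theta)$, then $\mathbb E\Delta(\theta^+)\le\frac14\Delta(\theta)+\frac98\mathbb E\|e\|^2$.*

*In both cases the inner loops make at most $82B\sqrt{\kappa_b}$ updates and evaluate $O(B(\sqrt{\kappa_b}+\mathcal L/S))$ blocks of $G$.*

*Proof.* (a) Let $\Sigma=\sum_{k=1}^{SN}\mathbb E\hat\Delta_k$, and sum Lemma 2 over $k$. Each snapshot receives total weight $N\alpha_3=1$. The first snapshot is $\theta$. Each later one is a uniform iterate of the preceding epoch, so their expected values of $\Delta$ sum to at most $\alpha_3\Sigma$. Strong convexity gives $\frac14\|\theta-\theta_\star\|^2\le\frac12\Delta(\theta)$. Therefore
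$$\Sigma\le\alpha_1(\Delta(\theta)+\Sigma)+\Delta(\theta)+\alpha_3\Sigma+\tfrac12\Delta(\theta),$$
and so $\alpha_2\Sigma\le\frac52\Delta(\theta)$. Since $\alpha_2SN=\beta\tau S\ge40$, we get $\mathbb E\Delta(\theta^+)\le\Sigma/(SN)\le\Delta(\theta)/16$.

(b) Condition on $e$. The stage is then an exact stage for $F+\langle e,\cdot\rangle$, which satisfies the same assumptions. Let $\theta_e$ and $\Delta_e$ be the minimizer and the suboptimality for this objective. Young's inequality and strong convexity give $|\langle e,\theta'-\theta_\star\rangle|\le\frac12\|e\|^2+\Delta(\theta')$ for every $\theta'$. Hence
$$\Delta_e(\theta')=\Delta(\theta')-\Delta(\theta_e)+\langle e,\theta'-\theta_\star\rangle+\langle e,\theta_\star-\theta_e\rangle\le2\Delta(\theta')+\|e\|^2 .$$
By symmetry, $\Delta\le2\Delta_e+\|e\|^2$. Combining these two inequalities with (a) proves (b).

The counts follow from $\tau S\le82\sqrt{\kappa_b}$ and $b\le1+\mathcal L\tau/\kappa_b$. ∎

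### 4.3 Proof for the Expectation Oracle

It remains to control the discretization. We compare $q^*$ with a mean-preserving contraction of itself, because such a contraction cannot increase the potential energy.

**Lemma 4.** *We have $\mathrm{gap}(\theta_\star)\le\epsilon/2$. Consequently $\Delta(\theta)\le\mathrm{gap}(\theta)\le\Delta(\theta)+\epsilon/2$ for every feasible $\theta$.*

*Proof.* Define $\theta^\circ$ by $m_j=\mathbb ET_j^*(U_j)$ and $w_{jr}=\min_{I_r}(T_j^*)'$, and write $T^\circ=T_{\theta^\circ}$. By (F3), $\theta^\circ$ is feasible and $T_j^*-T_j^\circ$ is nondecreasing with mean zero. For any smooth convex $g$ on $\mathbb R$,
$$\mathbb Eg(T_j^*)-\mathbb Eg(T_j^\circ)\ge\mathbb E\big[g'(T_j^\circ)(T_j^*-T_j^\circ)\big]\ge0,$$
because two nondecreasing functions of $U_j$ are nonnegatively correlated. Replacing one coordinate at a time gives $\mathbb EV(T^\circ(U))\le\mathbb EV(T^*(U))$.

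For the entropy, fix $j$ and abbreviate $T=T_j^*$, $v=v_j$. From $T'(u)=\gamma(u)/q_j^*(T(u))$ we get
$$(\log T')'(u)=-u+v'(T(u))T'(u).$$
If $v'(T(u))>0$, convexity of $v$ gives $1-\Phi(u)=\int_{T(u)}^\infty q_j^*\le q_j^*(T(u))/v'(T(u))$. Hence
$$v'(T(u))T'(u)\le\frac{\gamma(u)}{1-\Phi(u)}\le|u|+1 .$$
The case $v'(T(u))<0$ is symmetric. Thus $\log T'$ is $3R$-Lipschitz on $[-R,R]$. By (3),
$$\mathrm{gap}(\theta^\circ)\le\sum_j\mathbb E\log\frac{(T_j^*)'}{(T_j^\circ)'}\le d\Big(3R\cdot\frac{2R}J+\frac{\log\kappa}2e^{-R^2/2}\Big)\le\frac\epsilon2 .\qquad∎$$

*Proof of Theorem 1.* By Lemmas 3(a) and 4, the final expected gap is at most $\epsilon/2+16^{-t_0}\epsilon_0\le\epsilon$. We count the queries in one stage.

**Case 1 ($L\le n\kappa_b$).** By (2) applied to $f_i$, condition (6) holds with $\mathcal L=L$. Take $S=\lceil\sqrt{L/n}\rceil\le2\sqrt{\kappa_b}$. The snapshots cost $SnB$ queries and the inner loops cost $O(B(\sqrt{\kappa_b}+L/S))$. The total is $O(B(n+\sqrt{n\kappa}))$.

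**Case 2 ($L>n\kappa_b$).** Use the full batch $G=\nabla f$, with $\mathcal L=0$ and $S=1$. Each block of $G$ now costs $n$ queries, for a total of $O(Bn\sqrt{\kappa_b})$.

In each case, the bound obtained is within a constant factor of the stated minimum. ∎

### 4.4 Proof for the Pointwise Oracle

The noise is governed by $K(u)=\|\mathsf k(u)\|^2$. Its maximum is large, but its mean is small, and neither bound depends on $J$.

**Lemma 5.** *We have $K(u)\le K_{\max}:=3R/\gamma(R)=O(d\Lambda^{3/2}/\epsilon)$. Moreover, $\mathbb EK(U_1)\le4R$ and $\mathbb E[U_1^2K(U_1)]\le16R^3$.*

*Proof.* The Cauchy–Schwarz inequality on each cell gives
$$K(u)=1+\sum_r\frac{\psi_r(u)^2}{p_r}\le1+\int_{-R}^R\frac{(\mathbf 1\{t\le u\}-1+\Phi(t))^2}{\gamma(t)}\,dt .$$
The numerator is at most $1$, which proves the first bound. Its mean is $\Phi(t)(1-\Phi(t))\le\frac12e^{-t^2/2}$, so $\mathbb EK\le1+\sqrt{2\pi}R\le4R$. Finally, $\mathbb E[U_1^2;|U_1|>R]\le4R\gamma(R)$, so $\mathbb E[U_1^2K]\le4R^3+12R^2\le16R^3$. ∎

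Using $K_{\max}$ alone to bound the snapshot noise would lose a factor $d/\epsilon$. The next lemma avoids this loss. At the optimum, the conditional second moment of a partial derivative grows only quadratically as $U_j$ moves into the tail.

**Lemma 6.** *For every feasible $\theta=(m,w)$,*
$$\sum_j\mathbb E\Big[K(U_j)\big(\partial_jV_i(T_\theta(U))-\partial_jV_i(m)\big)^2\Big]\le C\,\frac{Ld\Lambda^{3/2}}\epsilon\,\big(\mathrm{gap}(\theta)+\epsilon\big).$$

*Proof.* Let $X=T^*(U)$.

*Step 1: from $T_\theta(U)$ to $X$.* The maps $T_t=T^*+t(T_\theta-T^*)$, $t\in[0,1]$, are admissible. Along them, (3) is the sum of $h_1(t)=\mathbb EW(T_t(U))$ and a convex function $h_2(t)$, and this sum is minimal at $t=0$. Hence $-h_1'(0)\le h_2(1)-h_2(0)$, and
$$\mathbb ED_W(T_\theta(U),X)=h_1(1)-h_1(0)-h_1'(0)\le\mathrm{gap}(\theta).$$
By (2),
$$\mathbb E|\nabla V_i(T_\theta(U))-\nabla V_i(X)|^2\le2L\,\mathrm{gap}(\theta). \tag{8}$$

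*Step 2: from $X$ to $m$, without weights.* Let $x^\circ$ minimize $V$. By convexity and (F1), $\mathbb EV(X)-V(x^\circ)\le d$. By Jensen's inequality and (3),
$$V(m)\le\mathbb EV(T_\theta(U))\le\mathbb EV(X)+\mathrm{gap}(\theta)+\tfrac d2\log\kappa .$$
Since $D_W(x,x^\circ)\le V(x)-V(x^\circ)$, two applications of (2) give
$$\mathbb E|\nabla V_i(X)-\nabla V_i(m)|^2\le4L\big(\mathrm{gap}(\theta)+2d\Lambda\big). \tag{9}$$

*Step 3: inserting the weights.* Let $s_j$ minimize $v_j$. Split $\partial_jV_i(X)-\partial_jV_i(m)=Y_j+Z_j$, where
$$Y_j=\partial_jV_i(s_j,X_{-j})-\partial_jV_i(m),\qquad Z_j=\partial_jV_i(X)-\partial_jV_i(s_j,X_{-j}).$$
The variable $Y_j$ is independent of $U_j$. Apply (2) along coordinate $j$, average over $i$ and $X_{-j}$, and use $v_j'(s_j)=0$. This gives
$$\mathbb E[Z_j^2\mid U_j=u]\le2L\big(v_j(T_j^*(u))-v_j(s_j)\big)=2L\log\frac{q_j^*(s_j)}{q_j^*(T_j^*(u))}\le L(u^2+\Lambda).$$
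The last inequality holds because (F3) gives $\gamma(u)\le q_j^*(T_j^*(u))\le\sqrt\kappa\,\gamma(u)$ for all $u$. Together with (9), this yields $\sum_j\mathbb EY_j^2\le CL(\mathrm{gap}(\theta)+d\Lambda)$. By independence and Lemma 5,
$$\sum_j\mathbb E[K(U_j)(Y_j+Z_j)^2]\le8R\sum_j\mathbb EY_j^2+2Ld(16R^3+4R\Lambda)\le CL\sqrt\Lambda\,\big(\mathrm{gap}(\theta)+d\Lambda\big).$$
The quantity in the lemma is at most twice this bound plus $2K_{\max}$ times (8). ∎

*Proof of Theorem 2.* By (2), the left side of (6) is at most
$$K_{\max}\,\mathbb E|\nabla V_i(T_\theta(U))-\nabla V_i(T_{\theta'}(U))|^2\le2LK_{\max}D_f(\theta',\theta).$$
So we take $\mathcal L=LK_{\max}$, $S=1$ and $M=\lceil C_0\kappa d\Lambda^{3/2}/\epsilon\rceil$. The estimator (5) is unbiased. For a large absolute constant $C_0$, Lemmas 4 and 6 give $\mathbb E\|e\|^2\le(\Delta(\theta)+\epsilon)/9$. Lemma 3(b) then gives
$$\mathbb E\Delta(\theta^+)\le\tfrac38\Delta(\theta)+\tfrac18\epsilon .$$
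After $t_0$ stages, $\mathbb E\Delta\le\epsilon/4+\epsilon/5$, and Lemma 4 bounds the expected gap by $\epsilon$. Each stage makes $O(B(n+M+\sqrt{\kappa_b}+\mathcal L))$ queries. ∎

## 5 Efficient Implementation

No step of ADMF requires an inner solver. The proximal operator acts on each entry separately:
$$m_j\mapsto\frac{m_j}{1+\eta},\qquad w_{jr}\mapsto\frac{w_{jr}+\sqrt{w_{jr}^2+4\eta}}2\ \text{ clipped to }[\kappa^{-1/2},1].$$

The vectors $\mathsf k(u)$ are dense, but they need not be formed. Up to a constant depending on $r$, the value $\psi_r(u)$ equals $2R/J$ for cells to the left of $u$ and $0$ for cells to its right. A weighted sum of $b$ such vectors is therefore obtained by binning the samples and taking one cumulative sum, in $O(b+J)$ operations. Cumulative sums also give the values of $T_{\theta,j}$ at all knots in $O(J)$ operations, after which each evaluation costs $O(1)$. They give $\nabla_jf_0$ at the same $O(J)$ cost, once the Gaussian moments of the cells are tabulated.

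For $B=1$, a stage of Theorem 2 thus takes $O(d(n+M+\mathcal L+J\sqrt\kappa))$ arithmetic operations and Gaussian draws. Since $J=O(d\Lambda/\epsilon)$, the overall cost is $O(d)$ times the query bound.

## 6 Lower Bound

In Theorem 2, momentum reduces the number of updates, but the number of queries remains linear in $\kappa$. We now show that this is unavoidable, even for the weaker goal of Wasserstein accuracy.

**Theorem 3.** *Let $d\ge C\Lambda^3$ and $\epsilon\le d/(C\Lambda^{18})$. Consider a randomized algorithm with the pointwise oracle. Suppose that, on every instance of (1) with smoothness $L$ and $V(0)-\min V\le2\epsilon$, it makes at most $Q$ queries in expectation and returns a product measure $q$ with $\mathbb E\,\mathcal W_2^2(q,q^*)\le2\epsilon$. Then*
$$Q\ge cB\Big(n+\frac{\kappa d}{\epsilon\Lambda^{21}}\Big).$$

### 6.1 Hard Instances

The instances contain many stiff walls. Together the walls shrink the mean-field optimum noticeably, but any one query meets a new wall with probability only $O(1/\kappa)$. The walls are facets of a random polytope in the style of Nazarov [19], intersected with a ball. Similar bodies have been used in lower bounds for convexity testing [7].

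Let $a=\lceil C_1\sqrt\Lambda\rceil$ for a large absolute constant $C_1$, and put
$$d_0=a^6,\qquad\rho=a^3+a,\qquad\sigma=2(1-\Phi(a)),\qquad\bar\lambda=\frac1{2L\sigma},\qquad\zeta=\sqrt{3Ld_0}\,e^{-a^2/32}.$$
Taking $C_1$ large makes $\zeta$ smaller than any prescribed negative power of $ae^\Lambda$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^{d_0}$ restricted to $\{|u|\le2a^3\}$. For a finite set $A$ in this ball, define
$$\mathcal C_A=\{x\in\mathbb R^{d_0}:|x|\le\rho,\ |\langle u,x\rangle|\le a\rho\ \text{ for all }u\in A\},\qquad W_A=\frac L2\,\mathrm{dist}(\cdot,\mathcal C_A)^2 .$$
The function $W_A$ is even, convex and $L$-smooth. Its gradient is $L(x-\Pi_Ax)$, where $\Pi_A$ is the projection onto $\mathcal C_A$.

Let $q_A$ be the mean-field optimum for $W_A+\frac12|x|^2$. It minimizes $\mathcal F_A(q)=\mathrm{KL}(q\|\gamma^{\otimes d_0})+\mathbb E_qW_A$ over product measures. By uniqueness its factors are even. By (F1) they have the form $e^{-\varphi_j}\gamma$ with $\varphi_j$ even and convex. By (F3) their transport maps are odd and $1$-Lipschitz.

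We track the statistic $\Psi(q)=(\mathbb E_q|X|^2)^{1/2}$, which is $1$-Lipschitz in $\mathcal W_2$. The first lemma says that one wall has almost no effect on it.

**Lemma 7.** *For every $A$ and every $|u|\le2a^3$, we have $|\Psi(q_{A\cup\{u\}})-\Psi(q_A)|\le\zeta$.*

*Proof.* Since $\mathcal F_{A\cup\{u\}}\ge\mathcal F_A$, fact (F2) gives
$$\tfrac12\mathcal W_2^2(q_A,q_{A\cup\{u\}})\le\mathbb E_{q_A}[W_{A\cup\{u\}}-W_A].$$
The integrand is at most $\frac L2|X|^2$, and it vanishes unless $|\langle u,\Pi_AX\rangle|>a\rho$. The variable $\langle u,\Pi_AX\rangle$ is an odd, $2a^3$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, this event has probability at most $2e^{-a^2/8}$. Also $\mathbb E|X|^4\le3d_0^2$. The Cauchy–Schwarz inequality gives $\mathcal W_2^2\le\sqrt6\,Ld_0e^{-a^2/16}\le\zeta^2$. ∎

The second lemma says that many walls do have an effect. Let $\bar\Psi(\lambda)=\mathbb E\Psi(q_A)$, where $A$ is a Poisson process with intensity $\lambda\nu$.

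**Lemma 8.** *We have $\bar\Psi(0)-\bar\Psi(\bar\lambda)\ge\delta_0:=c\,d_0^{-5/2}$.*

*Proof.* By (F2) and Gaussian concentration,
$$\tfrac12\mathcal W_2^2(\gamma^{\otimes d_0},q_\emptyset)\le\tfrac L2\,\mathbb E(|U|-\rho)_+^2\le Le^{-a^2/2}.$$
So $\bar\Psi(0)\ge\sqrt{d_0}-\zeta$.

For general $A$, put $\omega(A)=d_0-\Psi(q_A)^2=\sum_j(1-\mathbb E_{q_A}X_j^2)$. Each $|X_j|$ is stochastically dominated by $|U_1|$, so every summand is nonnegative. Choose $r$ with $\mathbb P(|U_1|>r)=1/(4d_0)$. There are two possibilities.

Suppose first that $\varphi_j(r)>1/d_0$ for some $j$. Then $\mathbb P(|X_j|>t)\le e^{-1/d_0}\mathbb P(|U_1|>t)$ for all $t\ge r$. Integrating the tails,
$$\omega(A)\ge(1-e^{-1/d_0})\,\mathbb E(U_1^2-r^2)_+\ge\frac{\mathbb P(|U_1|>r)}{2d_0}=\frac1{8d_0^2}.$$
Otherwise $q_A\ge e^{-1}\gamma^{\otimes d_0}$ on $[-r,r]^{d_0}$. By (F1) and convexity, $\omega(A)=\mathbb E_{q_A}\langle\nabla W_A(X),X\rangle\ge\mathbb E_{q_A}W_A$.

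Let $E=[-r,r]^{d_0}\cap\{a^3-a\le|x|\le\rho\}$, which has Gaussian measure at least $1/2$. Let $Y$ be the Gaussian measure of the set of $x\in E$ such that $|\langle u,x\rangle|\ge(a+1/a)\rho$ for some $u\in A$. Each such $x$ is at distance at least $1/(2a)$ from $\mathcal C_A$. So in both cases
$$\omega(A)\ge\min\Big\{\frac1{8d_0^2},\ \frac{LY}{8ea^2}\Big\}. \tag{10}$$

Now let $A$ have intensity $\bar\lambda\nu$. For $x\in E$ we have $(a+1/a)\rho/|x|\le a+5/a$. By the Mills ratio bounds,
$$\nu\{u:|\langle u,x\rangle|\ge(a+1/a)\rho\}\ge2(1-\Phi(a+5/a))-e^{-d_0/2}\ge c\sigma .$$
Hence $\mathbb EY\ge\frac12(1-e^{-c\bar\lambda\sigma})\ge c'/L$ for an absolute constant $c'>0$.

For the second moment, note that $Y\le\sum_{u\in A}h(u)$, where $h(u)=\mathbb P(|U|\le\rho,\ |\langle u,U\rangle|\ge a\rho)$. Fubini's theorem gives $\int h\,d\nu\le\sigma$, and $h\le e^{-a^2/8}\le1/L$ on the support of $\nu$. Therefore
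$$\mathbb EY^2\le(\bar\lambda\sigma)^2+\bar\lambda\sigma/L\le1/L^2 .$$
By the Paley–Zygmund inequality, $Y\ge c'/(2L)$ with probability at least $c'^2/4$. With (10), this gives $\mathbb E\omega(A)\ge c/d_0^2$. Since $\sqrt{d_0}-\Psi(q_A)\ge\omega(A)/(2\sqrt{d_0})$, the lemma follows for $C_1$ large. ∎

### 6.2 Proof of the Lower Bound

*Proof of Theorem 3.* We bound $Q$ by each of the two terms separately.

**The term $nB$.** Choose a datum $i$, a block $l$ and a sign uniformly. Set $V_i(x)=\pm2n\sqrt\epsilon\,x_j$, where $j$ is the first coordinate of block $l$, and let all other terms be zero. The mean of $q_j^*$ is $\mp2\sqrt\epsilon$. Until it queries $(i,l)$, the algorithm behaves as on the instance with all $V_i=0$. If $Q\le nB/4$, it misses this pair with probability at least $3/4$, and its output is then independent of the sign. This gives $\mathbb E\mathcal W_2^2\ge3\epsilon$, a contradiction.

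**A prior for the second term.** Form $\Gamma=\lfloor d/d_0\rfloor\ge d/(2d_0)$ disjoint groups of $d_0$ coordinates. Let
$$H=\big\lfloor\delta_0\sqrt{\Gamma/\epsilon}\,/20\big\rfloor,$$
which is at least $1$ by the hypothesis on $\epsilon$. By Lemma 8, among the intensities $(k/H)^2\bar\lambda$, $k=0,\dots,H$, there are consecutive ones $\lambda^-<\lambda^+$ with
$$\bar\Psi(\lambda^-)-\bar\Psi(\lambda^+)\ge\delta_0/H .$$
Independently for each group $g$, choose $\lambda_g\in\{\lambda^-,\lambda^+\}$ uniformly, and then a Poisson process $A_g$ with intensity $\lambda_g\nu$. Let every $V_i$ equal $\sum_gW_{A_g}(x_g)$. The mode is $0$, and the marginal of $q^*$ on group $g$ is $q_{A_g}$.

A query *probes* the groups that meet its block, and there are at most $d/B$ of them. Let $N_g$ be the number of probes of group $g$. Suppose, for a contradiction, that $Q\le BLH^2/(64d_0)$. Then the average of $\mathbb EN_g$ over the groups is at most $LH^2/32$. So at least half of the groups satisfy $\mathbb EN_g\le LH^2/16$. Fix such a group.

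**Simulating a probe.** Let $A^\circ$ be the set of points of $A_g$ revealed so far. To answer a probe at $x$, compute $\hat x=\Pi_{A^\circ}x$, and *inspect* the region $\{u:|\langle u,\hat x\rangle|>a\rho\}$ by revealing all points of $A_g$ in it. If there are none, then $\hat x=\Pi_{A_g}x$ and the gradient is determined. Otherwise, add them to $A^\circ$ and repeat.

Since $|\hat x|\le\rho$, each inspected region has $\nu$-measure at most $\sigma$. It contains no previously revealed point. Given $\lambda_g$ and the past, the process is still Poisson on the unexplored region. An inspection therefore finds a point with probability at most $\bar\lambda\sigma\le1/2$, and a probe needs at most two inspections in conditional expectation. If $\mathcal E$ is the union of all inspected regions, then
$$\bar\lambda\,\mathbb E\nu(\mathcal E)\le2\bar\lambda\sigma\,\mathbb EN_g\le H^2/16 . \tag{11}$$

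**The intensity is hard to test.** Let the *record* consist of the algorithm's random seed, the processes of all other groups, and the inspections in group $g$. It determines the output. Let $\mathbb P^\pm$ be its law given $\lambda_g=\lambda^\pm$. The KL divergence between the two Poisson processes, per unit of $\nu$-measure, is
$$\lambda^-\log\frac{\lambda^-}{\lambda^+}-\lambda^-+\lambda^+\le\frac{(\lambda^+-\lambda^-)^2}{\lambda^+}\le4\big(\sqrt{\lambda^+}-\sqrt{\lambda^-}\big)^2=\frac{4\bar\lambda}{H^2}.$$
By the chain rule, the bound $\mathbb E^-\nu(\mathcal E)\le2\,\mathbb E\nu(\mathcal E)$ and (11), we get $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Let $\hat\Psi$ be the value of $\Psi$ at the output's marginal on group $g$. Le Cam's two-point inequality gives
$$\mathbb E|\hat\Psi-\bar\Psi(\lambda_g)|\ge\frac{\delta_0}{4H}. \tag{12}$$

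**From the intensity to the optimum.** Obtain $A'$ from $A_g$ by replacing its points in $\mathcal E$ with a fresh Poisson process of the same intensity on $\mathcal E$. Given $\lambda_g$ and the record, $A'$ is Poisson with intensity $\lambda_g\nu$. Jensen's inequality and (12) give
$$\mathbb E|\hat\Psi-\Psi(q_{A'})|\ge\frac{\delta_0}{4H}.$$
By (11), the sets $A'$ and $A_g$ differ in at most $H^2/8$ points in expectation. Since $H\le e^{\Lambda/2}$, we have $\zeta H^3\le\delta_0$ for $C_1$ large. By Lemma 7,
$$\mathbb E|\hat\Psi-\Psi(q_{A_g})|\ge\frac{\delta_0}{4H}-\frac{\zeta H^2}8\ge\frac{\delta_0}{8H}.$$
For product measures, squared Wasserstein distances add over groups. Summing over the groups under consideration,
$$\mathbb E\,\mathcal W_2^2(q,q^*)\ge\frac\Gamma2\cdot\frac{\delta_0^2}{64H^2}\ge\frac{400}{128}\,\epsilon>2\epsilon,$$
a contradiction. Hence
$$Q>\frac{BLH^2}{64d_0}\ge\frac{cB\kappa d}{\epsilon\,d_0^7},$$
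and $d_0^7=O(\Lambda^{21})$. ∎

## 7 Conclusion

We have shown that mean-field variational inference for smooth strongly log-concave posteriors has gradient complexity $\tilde\Theta(n+\kappa d/\epsilon)$, whenever $d$ and $d/\epsilon$ exceed fixed powers of $\log(\kappa d/\epsilon)$. The algorithm that attains this bound also accelerates and subsamples coordinate ascent. We have not optimized the logarithmic factors, and we prove no lower bound for the expectation oracle. Multivariate factors are not treated here.

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[2] J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*, 2024.

[3] M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.

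[4] J. Baker, P. Fearnhead, E. Fox and C. Nemeth. Control variates for stochastic gradient MCMC. *Statistics and Computing*, 2019.

[5] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.

[6] R. Caprio, A. Corenflos and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

[7] X. Chen, A. De, S. Nadimpalli, R. Servedio and E. Waingarten. Lower bounds for convexity testing. *SODA*, 2025.

[8] J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.

[9] Q. Du, K. Wang, E. Zhang and C. Zhong. A particle algorithm for mean-field variational inference. arXiv preprint, 2024.

[10] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 2015.

[11] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

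[12] M. Hoffman, D. Blei, C. Wang and J. Paisley. Stochastic variational inference. *JMLR*, 2013.

[13] Y. Jiang, S. Chewi and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*, 2024.

[14] K. Kim, Y.-A. Ma, T. Campbell and J. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. arXiv preprint, 2025.

[15] A. Kolesnikov. Mass transportation and contractions. arXiv:1103.1479, 2011.

[16] D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. *International Mathematics Research Notices*, 2024.

[17] H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. *SIAM Journal on Optimization*, 2024.

[18] R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.

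[19] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[20] J. R. Park, U. Jang and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

[21] S. Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

[22] Z. Shen, H. Qian, T. Mu and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. arXiv:2304.11665, 2023.

[23] S. Sheng, B. Wu, A. González-Sanz and M. Nutz. Stability of mean-field variational inference. arXiv preprint, 2025.

[24] M. Titsias and M. Lázaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. *ICML*, 2014.
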